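# Heterogeneity Adjustment in High Dimension: Irrelevant Covariates Have a Polynomial Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional Random Forests (Ćevid et al., 2022) estimate a conditional distribution once and leave the choice of target to a second step. They are meant for data in which an unknown handful of many covariates matters. We determine how many observations any such two-step method needs, up to logarithmic factors and for all Hölder exponents. Let $s$ of $p$ independent uniform covariates affect a $d$-dimensional response, whose conditional density is $\beta$-smooth in the covariates and $\alpha$-smooth in the response. For a target named in advance, accuracy $k^{-1/2}$ is reached with $k^{1+s/(2\beta)}\log p$ observations. For $\alpha\ge d/2$, a single fit that serves each bounded target needs
$$k^{1+s/(2\beta)}\min\{p^s,\;k^{d/(4\alpha)}\}.$$
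The same sample size suffices for the much stronger task of simulating $k$ independent draws from the conditional distribution in total variation. The first term of the minimum is attained without selecting any variables. The second is attained by selecting them with kernel two-sample tests. We also find the optimal sample size for honest weights. For $\beta\le2$ they are optimal among all procedures when $p$ is large, and polynomially suboptimal when it is moderate.

## 1 Introduction

Most statistical procedures are designed for a sample from one distribution. When the distribution of a response $Y$ varies with covariates $X$, one would like to remove this heterogeneity first and then use the standard procedures unchanged.

The Distributional Random Forest (DRF) of Ćevid et al. (2022) is built on this idea. For a test point $x_0$ it puts nonnegative weights on the training responses, using trees that split according to a Maximum Mean Discrepancy (MMD) statistic. A target is then computed from the weighted responses, or from a resample of them. The first step knows neither the target nor the relevant covariates.

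Each kind of ignorance is cheap when it occurs alone. If the relevant covariates are known, nearest neighbors serve all targets at once. If the target is known, finding the relevant covariates costs a factor $\log p$. We show that the two together have a polynomial cost, and we compute it.

Write
$$\mu=\frac{s}{2\beta},\qquad \nu=\frac{d}{2\alpha}.$$
The table gives the sample size for accuracy $k^{-1/2}$ when $\beta\le2$ and $\alpha\ge d/2$, with logarithmic factors omitted.

| Task | Sample size |
|---|---|
| Covariates known, target unknown | $k^{1+\mu}$ |
| Covariates unknown, target known | $k^{1+\mu}$ |
| Both unknown (Theorem 1) | $k^{1+\mu}\min\{p^s,k^{\nu/2}\}$ |
| Both unknown, honest weights (Theorem 3) | $k^{1+\mu+\nu/2}$ |
| Estimating the conditional density in $L^2$ | $k^{1+\mu+\nu}$ |

The exponent $1+\mu+\nu/2$ is that of a nonparametric two-sample test carried out near $x_0$. For large $p$, heterogeneity adjustment is therefore as hard as two-sample testing. This gives a decision-theoretic reason for building neighborhoods from such tests, as DRF does.

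### 1.1 Related work and our contribution

Ćevid et al. (2022) prove that DRF is consistent in the MMD metric, and Näf et al. (2023) prove asymptotic normality. Both keep $p$ fixed, and their rates do not improve under sparsity. For nonparametric regression, the logarithmic price of irrelevant covariates is well understood (Yang and Tokdar, 2015). The last row of the table is the usual rate for a conditional density at a point (Bertin et al., 2016). The requirement that one estimate be accurate for each bounded linear functional goes back to the plug-in property of Bickel and Ritov (2003).

The closest work on simulation compares the responses of the $k$ nearest neighbors with an ideal sample. Falk et al. (2010, Theorem 3.5.2) obtain closeness for $k=o(n^{4/(4+p)})$. Bugni et al. (2026) obtain it for $k=o(n^{2/(2+p)})$ under weaker assumptions, and transfer tests and confidence sets from the ideal sample. These results concern one procedure, and they become empty as $p$ grows. Sample amplification (Axelrod et al., 2022) is a related comparison of experiments without covariates. In its sparse Gaussian model, the ambient dimension enters only logarithmically.

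Several of our tools are borrowed. The split tests follow the theory of minimax testing (Ingster and Suslina, 2003) and of aggregated MMD tests (Schrab et al., 2023). Accepting a proposal with an unbiasedly estimated probability is standard in exact simulation (Łatuszyński et al., 2011), and Lou et al. (2024) use rejection sampling to turn signed kernels into reductions between experiments. Our lower bound is related in spirit to the inefficiency of linear estimators over unions of convex sets (Cai and Low, 2004), but it holds for all estimators.

Our contribution has three parts. First, we find the optimal sample size for target-free estimation with unknown relevant covariates. The main step is a lower bound that grows like $p^s$. Second, we show that getting each average right is, up to logarithms, as hard as simulating an entire sample. Third, we find the optimal sample size for honest weights and attain it by a procedure that adapts to the smoothness.

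## 2 Method

We state the model and describe two procedures. Further details are in Appendix A.

### 2.1 Setting

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Fix integers $s,d\ge1$ and numbers $\alpha,\beta>0$ and $L\ge2$. The model consists of all laws with the following properties.

- **(A1)** (*Design*) $X$ is uniform on $[0,1]^p$. The response $Y\in[0,1]^d$ has a conditional density with $1/L\le f(y\mid x)\le L$.
- **(A2)** (*Sparsity*) $f(y\mid x)$ depends on $x$ only through $x_S$, for an unknown set $S$ with $|S|\le s$.
- **(A3)** (*Smoothness*) $\|f(y\mid\cdot)\|_{C^\beta}\le L$ for all $y$, and $\|f(\cdot\mid x)\|_{C^\alpha}\le L$ for all $x$.

Here $\|\cdot\|_{C^\beta}$ is the largest of the sup norms of the derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the derivatives of order $\lceil\beta\rceil-1$.

Fix a test point $x_0\in[1/4,3/4]^p$. Let $f_V$ be the density of $Y$ given $X_V=x_{0,V}$, and put $f_*=f(\cdot\mid x_0)$. Then $f_V=f_{V\cap S}$ and $f_S=f_*$.

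Fix a tolerance $\varepsilon\in(0,1/4]$. We consider two requirements on a possibly randomized first step.

An *estimator* returns a probability measure $\hat P$. We require, throughout the model,
$$\mathbb P\Big(\Big|\int u\,d\hat P-\int u f_*\Big|>k^{-1/2}\Big)\le\varepsilon\quad\text{for each measurable }u:[0,1]^d\to[-1,1].\tag{1}$$
The exceptional event may depend on the target $u$.

A *sampler* returns $Y'_1,\dots,Y'_k$. We require, throughout the model,
$$\mathrm{TV}\big(\mathcal L(Y_1',\dots,Y_k'),\,f_*^{\otimes k}\big)\le\varepsilon,\tag{2}$$
where the law includes the randomness of the data. We call the left side of (2) the *error* of the sampler.

Let $n_{\rm est}(k,p)$ and $n_{\rm sim}(k,p)$ be the smallest sample sizes at which (1) and (2) can be met. Constants $c,C$ depend only on $s,d,\alpha,\beta,L,\varepsilon$ and may change from line to line. We write $\ell=\log k$ and $\Lambda=\log(np)$.

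### 2.2 Splitting Criterion

Take a bounded function $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^rK(t)\,dt=0$ for integers $1\le r<\beta$. For $H\le1/4$ put
$$K_j(x)=H^{-1}K\big((x_j-x_{0j})/H\big),\qquad K_V=\prod_{j\in V}K_j,\qquad f^H_V(y)=\mathbb E[K_V(X)f(y\mid X)].$$
Independence of the covariates and Taylor's theorem give
$$f^H_V=f^H_{V\cap S},\qquad \|f_V^H-f_V\|_\infty\le CH^\beta.\tag{3}$$

Divide $[0,1]^d$ into $D$ congruent cubes, called *cells*. Let $\Pi_D$ be the $L^2$ projection onto functions that are polynomials of degree less than $\alpha$ on each cell. Its kernel $\kappa_D(y,y')$ is bounded by $CD$ and vanishes unless $y$ and $y'$ share a cell. Moreover,
$$\|\Pi_Dg\|_\infty\le C\|g\|_\infty,\qquad\|\Pi_Dg-g\|_\infty\le CD^{-\alpha/d}\|g\|_{C^\alpha}.\tag{4}$$

Split the sample into blocks $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor$. For $|V|<s$ and $j\notin V$, let $\Delta=K_{V\cup\{j\}}-K_V$ and
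$$U=\frac1{m^2}\sum_{i\in I_1}\sum_{i'\in I_2}\Delta(X_i)\Delta(X_{i'})\,\kappa_D(Y_i,Y_{i'}).$$
For $\beta\le2$ we may take $K=1/2$ on $[-1,1]$. Then $U$ estimates the squared MMD, with kernel $\kappa_D$, between the responses in a box around $x_0$ and those in the child box obtained by also restricting $X_j$.

Put $N=mH^{|V|+1}$. We scan all $H\in\{1/4,1/8,\dots\}$ and $D\in\{1,2^d,4^d,\dots\}$ with $\sqrt D\le N$. The pair $(V,j)$ is *flagged* if at some scale
$$U>\Lambda^3\sqrt D/N.$$
The selected set $\hat S$ consists of all $j$ for which some pair $(V,j)$ is flagged.

There is also a *greedy* version. It starts from $V=\emptyset$ and repeatedly adds a $j$ for which $(V,j)$ is flagged. It stops when there is none or when $|V|=s$, and returns $\hat S=V$. It examines at most $sp$ pairs.

### 2.3 Weighting Function

The *leaf sampler* finds the $k$ observations in $I_3$ that are closest to $x_0$ in the maximum norm on the coordinates $\hat S$. It returns their responses in sample order. If $\hat S$ is empty, it returns the first $k$ responses in $I_3$. The corresponding estimator gives each of them weight $1/k$.

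More generally, an estimator is *honest* if $\hat P=\sum_{i\in I}w_i\delta_{Y_i}$ for a fixed block $I$, with nonnegative weights that sum to one. The weights may depend on all covariates, on the responses outside $I$ and on independent randomization. A sampler is honest if it returns responses from $I$ whose indices are chosen from the same information.

The leaf sampler is honest. So is every forest that grows its trees on one block and populates their leaves with another, whatever its splitting rule.

### 2.4 Adjustment Without Selection

The second procedure uses the Hoeffding decomposition. Put
$$\chi_T=\prod_{j\in T}(K_j-1),\qquad\omega=\sum_{|T|\le s}\chi_T.$$
If $T\not\subset S$, then $\mathbb E[\chi_T(X)f(y\mid X)]=0$. Also $\sum_{T\subset S}\chi_T=K_S$, and the $\chi_T$ are orthogonal. Hence, whatever $S$ is,
$$\mathbb E[\omega(X)f(y\mid X)]=f_S^H(y),\qquad \|\omega\|_\infty+\mathbb E\,\omega(X)^2\le C(p/H)^s.\tag{5}$$

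The *averaging sampler* proposes uniform points $y$. It accepts each with probability proportional to an average of $\omega(X_i)\kappa_D(y,Y_i)$, and no observation is used for two proposals.

## 3 Theoretical Results

We first treat arbitrary procedures and then honest ones. The proofs are completed in Appendix B.

### 3.1 Optimal Sample Size

Define
$$R(k,p)=k^{1+\mu}\max\Big\{k^\eta,\ \min\big(p^s\,k^{(\nu-1)_+},\ k^{\nu/2}\big)\Big\},\qquad \eta=\frac{(\nu-1)_+\,(s-4\mu)_+}{s+2+4\nu}.$$

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C$ such that, for all $k\ge C$ and $p\ge(\log k)^3$, both $n_{\rm est}(k,p)$ and $n_{\rm sim}(k,p)$ lie between*
$$R(k,p)\,(\log k)^{-C}\qquad\text{and}\qquad R(k,p)\,(\log kp)^4.$$

The term $k^\eta$ is a cost that is present even when $S$ is known, and it rarely matters. One checks that $\eta\le(\nu-1)_+$ always, and that $\eta\le\nu/2$ if $\beta\le2$, or $\alpha\ge d/4$, or $s\le35$. In each of these cases
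$$R(k,p)=k^{1+\mu}\min\big(p^sk^{(\nu-1)_+},\,k^{\nu/2}\big).$$

For comparison, we record the standard bound for a known target.

**Proposition 2.** *For each $u$ with $|u|\le1$, there is an estimate of $\int uf_*$ that uses $Ck^{1+\mu}\log(kp)$ observations and is within $k^{-1/2}$ of the truth with probability at least $1-\varepsilon$, throughout the model.*

### 3.2 Honest Weights

**Theorem 3.** *If only honest estimators and samplers are allowed, Theorem 1 holds with $R(k,p)$ replaced by*
$$R_{\rm hon}(k)=\max\{k^{1+\mu+\nu/2},\ k^{1+s/4}\}.$$

For $\beta\le2$, honest weights are thus optimal among all procedures when $p^s\ge k^{\min(\nu,\,2-\nu)/2}$. They lose a polynomial factor when $p^s$ is polynomially smaller than this.

The upper bound in Theorem 3 follows from an explicit guarantee.

**Proposition 4.** *For $n\ge C$ and $k<\lfloor n/3\rfloor$, the error of the leaf sampler is at most*
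$$C\sqrt k\,\Big[(\Lambda^3/n)^{1/(2+2\mu+\nu)}+(k/n)^{\min(\beta,2)/s}\Big].\tag{6}$$
*Suppose in addition that, for some $\Gamma\ge1$ and all $V\subsetneq S$,*
$$\|f_*-f_V\|_2\le\Gamma\max_{j\notin V}\|f_{V\cup\{j\}}-f_V\|_2.\tag{7}$$
*Then the greedy version satisfies (6) with $C\Gamma$ in place of $C$.*

The leaf sampler uses $\alpha$ and $\beta$ only through the orders of its two kernels, for which upper bounds suffice. Condition (7) is a local analogue of sufficient impurity decrease (Chi et al., 2022). It is not needed for the theorems.

### 3.3 Source of the Polynomial Price

Here is the idea of the lower bound. Let the covariates in $S$ change the response density near $x_0$ by slightly more than $k^{-1/2}$, with a random sign in each of about $k^\nu$ cells. When $n\ll k^{1+\mu+\nu/2}$, no test detects this change.

The sign pattern is itself a bounded target, so an accurate estimate must still be correlated with it. It can achieve this only by following a noisy vector $Z_S$ of cellwise sums. Since the change is undetectable, the estimate must also follow $Z_S$ when the data are pure noise, and it must do so for every candidate $S$. These vectors are nearly orthogonal. Following a fixed fraction of them at once multiplies the required sample size by their number, which is of order $p^s$.

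## 4 Applications

**Inference at a test point.** Apply any test or confidence set for $k$ independent observations to the output of the leaf sampler. Its level and coverage change by at most (6), and no separate analysis of the second step is needed. This extends the transfer principle of Bugni et al. (2026) to an unknown sparse set of covariates, even when $\log p=n^{o(1)}$. For $\beta\le 2$ and large $p$, no other first step satisfying (2) allows a polynomially larger $k$.

**One relevant covariate.** Take $s=1$, $\beta=2$ and a bivariate response with Lipschitz density, so that $\mu=1/4$ and $\nu=1$. Up to logarithms, $n$ observations are worth
$$k=\max\{(n/p)^{4/5},\ n^{4/7}\}$$
ideal draws. Honest weights achieve $n^{4/7}$. An estimator tailored to one target has the precision of $n^{4/5}$ draws.

**Dimension of the response.** If $S$ is known and $\beta\le2$, nearest neighbors attain $k^{1+\mu}$ for every $d$ and $\alpha$. For large $p$ the required sample size gains the factor $k^{d/(4\alpha)}$. Irrelevant covariates therefore create a curse of dimensionality in the response. As $\alpha\to0$, no fixed power of $k$ suffices, even for $s=1$.

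## 5 Conclusion

We have determined the cost of adjusting for heterogeneity when neither the target nor the relevant covariates are known. It grows like $p^s$ until it reaches the cost of nonparametric two-sample testing. From there on, for $\beta\le2$, an honest neighborhood selected by MMD tests cannot be improved by more than logarithmic factors.

The results have limits. The hard targets oscillate rapidly, so the lower bound does not apply to a small class of smooth targets fixed in advance. Our tests scan the resolution of the kernel, and we make no claim about DRF with a single default bandwidth. The upper bounds extend by rejection sampling to any known covariate density that is bounded below. Unknown dependent designs remain open.

## Appendix A. Implementation Details

This appendix specifies and analyzes the two rejection samplers. All limits are taken as $k\to\infty$, uniformly over the model.

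### A.1 Sharing data between proposals

A *batch of size $m$* is a Poisson process whose intensity is $m$ times the law of $(X,Y)$. A batch can be split at random into independent smaller batches.

**Lemma 5.** *Consider a partition into $D\le k^C$ cells. Suppose a rule accepts or rejects a proposal $y$ using only those points of a batch of size $m\ge1$ whose response lies in the cell of $y$. Let $\pi(y)$ be its acceptance probability. Let the proposals be independent with density $g\le L$, where $\int g\pi\ge c$. Then $Ck$ proposals and $Cm(k/D+\ell)$ further observations yield an output within total variation $o(1)$ of $k$ independent draws from $g\pi/\int g\pi$.*

*Proof.* Imagine unlimited sequences of proposals and of independent batches. Give the $r$-th proposal that falls in a cell the part of the $r$-th batch lying over that cell. Different proposals receive independent processes. The pairs (proposal, decision) are therefore i.i.d., and the accepted proposals have exactly the stated law.

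With probability $1-o(1)$, the first $Ck$ proposals contain $k$ acceptances, and no cell receives more than $Q=\lceil C'(k/D+\ell)\rceil$ of them. Also with probability $1-o(1)$, the first $Q$ batches contain at most $2mQ$ points. ∎

For a weight function $\omega$ and a batch of size $m$, put
$$Z_{\omega,D}(y)=\frac1m\sum_{(X,Y)\in\text{batch}}\omega(X)\kappa_D(y,Y).$$
Its mean is $\Pi_D\big[\int\omega(x)f(\cdot\mid x)\,dx\big](y)$. If $\|\omega\|_\infty+\mathbb E\,\omega(X)^2\le B$, then its variance and the absolute values of its summands are at most $CBD/m$.

**Lemma 6.** *Let $Z$ be a sum over a batch whose variance and absolute summands are at most $v$. Let an interval contain $[\mathbb EZ-c_0,\mathbb EZ+c_0]$. If $v\le c/\ell$, with $c$ small in terms of $c_0$, then clipping $Z$ to the interval changes its mean by at most $1/k$.*

*Proof.* By Bernstein's inequality for Poisson sums, clipping occurs with probability at most $2e^{-c'/v}$. It moves $Z$ by at most $|Z-\mathbb EZ|$. Apply Cauchy–Schwarz. ∎

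### A.2 The averaging sampler

Take $\omega$ from Section 2.4. Choose $H\asymp k^{-1/(2\beta)}$ and $D\asymp k^\nu$ so that $\delta=H^\beta+D^{-\alpha/d}$ is a sufficiently small multiple of $k^{-1/2}$. Use uniform proposals and batches of size $m=C\ell D(p/H)^s$. Clip $Z_{\omega,D}(y)$ to $[0,2L]$, divide by $2L$, and accept $y$ with the resulting probability.

By (3)–(5) and Lemma 6, $2L\pi=f_*+O(\delta+1/k)$ uniformly. For any density $g$, Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{TV}(g^{\otimes k},f_*^{\otimes k})\le\sqrt{kL}\,\|g-f_*\|_2.\tag{8}$$
By Lemma 5, the error is below any prescribed constant once
$$n\ge C\ell^2p^sk^{1+\mu+(\nu-1)_+}.\tag{9}$$

### A.3 A corrected leaf sampler

When $\beta>2$ and $\nu>1$, we need a further sampler for use after selection. In this subsection $p=s$.

Put $\lambda=(s+6)/(s+2+4\nu)\in(0,1)$. For a large number $\bar k$, define
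$$H=\bar k^{-\lambda/(2\beta)},\quad\theta=\bar k^{-(1-\lambda)/2},\quad h=H\sqrt\theta,\quad n_0=\bar kh^{-s}=\bar k^{1+\mu+\eta}.\tag{10}$$
Take nested partitions with $D_0\asymp n_0H^s$ and $D_1\asymp\bar k^{\lambda\nu}$ cells. Direct calculation gives
$$\theta H^\beta=\bar k^{-1/2},\qquad D_1^{-\alpha/d}\asymp H^\beta,\qquad\theta D_1\asymp D_0,\qquad D_0\gtrsim\bar k\ge1/\theta.\tag{11}$$
In particular $D_1\lesssim D_0^2$. For the sampler, let $\bar k$ be a large constant multiple of $k$.

*Proposals.* Let $A_h$ denote the average over the cube of radius $h$ around $x_0$. The responses of observations in this cube have density $g(y)=A_hf(y\mid\cdot)$. With probability $1-o(1)$, $Cn_0$ observations supply all the proposals needed.

*The density ratio.* For polynomials $P$ of degree less than $\beta$, the quantity $|P(x_0)-A_hP|$ is at most $C\theta$ times the supremum of $|P|$ on the cube of radius $H$. By the Riesz representation theorem in this finite-dimensional space, there are functions $\omega_1,\omega_2$, supported on that cube and bounded by $CH^{-s}$, with
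$$\theta\int\omega_1P=P(x_0)-A_hP,\qquad\int\omega_2P=A_hP.$$
The functions $u(y)=\int\omega_1f(y\mid\cdot)$ and $v(y)=\int\omega_2f(y\mid\cdot)$ are bounded in $C^\alpha$. Since $h^\beta\le\theta H^\beta$, Taylor expansion in $x$ gives $\theta u=f_*-g+O(\theta H^\beta)$ and $v=g+O(H^\beta)$. Hence
$$g\,(1+\theta u/v)=f_*+O(\theta H^\beta).$$

Let $u_i=\Pi_{D_i}u$ and $v_i=\Pi_{D_i}v$. Linearizing $u_1/v_1$ at $(u_0,v_0)$ gives
$$r=\frac{u_1}{v_0}+\frac{u_0}{v_0}-\frac{u_0v_1}{v_0^2}.$$
By (4) and (11), $|r-u/v|\le C(D_1^{-\alpha/d}+D_0^{-2\alpha/d})\le CH^\beta$. Therefore
$$g\,(1+\theta r)=f_*+O(\bar k^{-1/2}).\tag{12}$$

*The acceptance rule.* A batch of size $C\ell n_0$ gives unbiased estimates of $u_0$, $v_0$, $\theta u_1$ and $\theta v_1$ at $y$. They use only the coarse cell of $y$, and Lemma 6 applies to all four because $\theta D_1\asymp D_0\asymp n_0H^s$. Clip them, respectively, to $[-C,C]$, $[1/(4L),2L]$, $[-c_0,c_0]$ and $[-c_0,c_0]$, where $c_0$ is a small constant.

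From $J=\lceil C\ell\rceil$ independent clipped estimates $\hat v^{(i)}$ of $v_0$, form
$$\frac1{2L}\sum_{j=0}^J\prod_{i=1}^j\Big(1-\frac{\hat v^{(i)}}{2L}\Big).$$
This variable lies in $[0,4L]$ and has mean $1/v_0+O(1/k)$.

Insert an independent estimate for each factor in
$$\theta r=(\theta u_1)v_0^{-1}+\theta\,u_0v_0^{-1}-u_0(\theta v_1)v_0^{-1}v_0^{-1}.$$
For small $c_0$ and large $k$, the result $W$ lies in $[-1,1]$ and has mean $\theta r+O(1/k)$. Accept with probability $(1+W)/2$.

Each proposal uses batches of total size $C\ell^2n_0$. By Lemma 5, (8) and (12), the error is below any prescribed constant once
$$n\ge C\ell^3k^{1+\mu+\eta}.\tag{13}$$

## Appendix B. Derivations and Proofs

**Preliminaries.** If a sampler has error $\varepsilon$, then by Chebyshev's inequality its empirical distribution misses a given target by more than $t/\sqrt k$ with probability at most $\varepsilon+t^{-2}$. This passage preserves honesty. Changing $k$ by a constant factor changes $R$ and $R_{\rm hon}$ by constant factors.

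It therefore suffices to prove the upper bounds for samplers, with any fixed tolerance, and the lower bounds for estimators that satisfy (1) with $1/3$ in place of $\varepsilon$. We call such estimators *accurate*. In the lower bounds, all limits are taken as $k\to\infty$, uniformly in $p$, $S$, $x_0$ and the stated range of $n$.

### B.1 The split tests

**Lemma 7.** *Let $\rho=(\Lambda^3/n)^{1/(1+\mu+\nu/2)}$ and $n\ge C$. With probability at least $1-1/n$, every flagged pair has $j\in S$, and every unflagged pair satisfies $\|f_{V\cup\{j\}}-f_V\|_2^2\le C\rho$. On this event,*
$$\hat S\subset S,\qquad\|f_*-f_V\|_2^2\le C\rho\quad\text{for all }V\supset\hat S.\tag{14}$$

*Proof.* Fix a pair and a scale. Put $g=f^H_{V\cup\{j\}}-f^H_V$ and $\gamma=\|\Pi_Dg\|_2$. Both $\|\Delta\|_\infty$ and $\mathbb E\Delta^2$ are at most $Cm/N$, and $\mathbb E|\Delta|\le C$. For a fixed function $u$ and either block, Bernstein's inequality gives
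$$\Big|\frac1m\sum_i\Delta(X_i)u(Y_i)-\langle g,u\rangle\Big|\le C\Big(\|u\|_2\sqrt{\Lambda/N}+\|u\|_\infty\Lambda/N\Big)\tag{15}$$
outside an event of probability $(np)^{-A}$, where $A$ is as large as we wish. We use only polynomially many such bounds in $np$, so they hold simultaneously with probability at least $1-1/n$.

Let $\hat g=m^{-1}\sum_{i\in I_1}\Delta(X_i)\kappa_D(Y_i,\cdot)$. The range of $\Pi_D$ has an orthonormal basis with boundedly many functions per cell, each bounded by $C\sqrt D$. Applying (15) to these functions gives
$$\|\hat g-\Pi_Dg\|_\infty\le C\Lambda\big(\sqrt{D/N}+D/N\big).$$
Thus $\|\hat g\|_\infty\le C\Lambda(1+D/N)$. We also have
$$\|\hat g\|_2\le\gamma+C\Lambda\sqrt{D/N}.$$
For $D\le N$ this follows from the sup-norm bound. For $D>N$, use $\|\hat g\|_2^2\le\|\hat g\|_\infty\|\hat g\|_1$ and the Bernstein bound $\|\hat g\|_1\le Cm^{-1}\sum_i|\Delta(X_i)|\le C\Lambda$.

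Now apply (15) on $I_2$ with $u=\hat g$, conditionally on $I_1$. This compares $U$ with $\langle g,\hat g\rangle$. Then apply it on $I_1$ with $u=\Pi_Dg$, which compares $\langle g,\hat g\rangle$ with $\gamma^2$. Since $\sqrt D\le N$,
$$|U-\gamma^2|\le C\gamma\sqrt{\Lambda/N}+C\Lambda^2\sqrt D/N\le\gamma^2/2+\Lambda^3\sqrt D/N.$$

If $j\notin S$, then $\gamma=0$ by (3), so the pair is not flagged. An unflagged pair has $\gamma^2\le4\Lambda^3\sqrt D/N$ at every scale. By (3) and (4),
$$\|f_{V\cup\{j\}}-f_V\|_2^2\le C\Big(H^{2\beta}+D^{-1/\nu}+\frac{\Lambda^3\sqrt D}{nH^s}\Big).$$
For small $\rho$, a scale with $H^{2\beta}\asymp\rho$ and $D\asymp\rho^{-\nu}$ is among those scanned, and it gives $C\rho$. For $\rho\ge c$ the bound is trivial.

To obtain (14), pass from $V\cap S$ to $S$ by adding one covariate at a time. None of the added covariates lies in $\hat S$, so each step is an unflagged pair. ∎

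### B.2 Upper bounds

*Proof of Proposition 4.* Condition on $I_1$ and $I_2$, and assume the event of Lemma 7. If $\hat S=\emptyset$, apply (8) and (14) directly.

Otherwise let $r$ be the distance from $x_0$ to its $(k+1)$-th neighbor. Given $r$, the outputs are i.i.d. from the law of $Y$ given that $X_{\hat S}$ is within distance $r$ of $x_{0,\hat S}$ (Kaufmann and Reiss, 1992, Theorem 1). The density of this law is within $Cr^{\min(\beta,2)}$ of $f_{\hat S}$. For $r\le1/4$ this follows from Taylor's theorem and the symmetry of the cube, and for larger $r$ it is trivial.

The volume of the neighborhood is at least $r^s$, and it is distributed as the $(k+1)$-th of $m$ uniform order statistics. Hence $\mathbb E\,r^{\min(\beta,2)}\le C(k/n)^{\min(\beta,2)/s}$. Now (8) and (14) give (6).

The greedy version stops at a subset of $S$. Either this subset equals $S$ or no pair $(\hat S,j)$ is flagged. By (7), $\|f_*-f_{\hat S}\|_2\le C\Gamma\sqrt\rho$, and the rest of the argument is unchanged. ∎

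The upper bound of Theorem 3 follows by substituting $n=\lfloor R_{\rm hon}(k)(\log kp)^4\rfloor$ in (6).

*Upper bound of Theorem 1.* Since $\eta\le(\nu-1)_+$,
$$R=\min\big\{p^sk^{1+\mu+(\nu-1)_+},\ k^{1+\mu+\max(\eta,\nu/2)}\big\}.$$
Take $n=\lfloor R(\log kp)^4\rfloor$, so that $\Lambda\le C\log kp$. If the first term is the smaller, use (9).

Otherwise compute $\hat S$ and enlarge it to a set $V$ of size $s$. By (14), $k\|f_*-f_V\|_2^2=o(1)$ with probability $1-o(1)$. The pairs $(X_{i,V},Y_i)$, $i\in I_3$, satisfy (A1)–(A3) with $s$ covariates and target density $f_V$. Apply to them:

- the $k$ nearest neighbors, as in the preceding proof, if $\beta\le2$;
- the averaging sampler with $p=s$, if $\nu\le1$;
- the sampler of Section A.3 in the remaining case.

Each needs at most $C\ell^3k^{1+\mu+\eta}$ observations. Inequality (8) finishes the proof. ∎

*Proof of Proposition 2.* The numbers $e_T=\mathbb E[\chi_T(X)u(Y)]$, $|T|\le s$, vanish unless $T\subset S$, and they sum to $\int uf_*+O(H^\beta)$. If $nH^s\ge\Lambda$, their sample versions all have error at most $t=C\sqrt{\Lambda/(nH^s)}$ with probability at least $1-1/n$. Add up those sample versions that exceed $t$ in absolute value. The error is at most $2^{s+1}t+CH^\beta$. Take $H=ck^{-1/(2\beta)}$. ∎

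### B.3 Accurate estimators are spread out

We use the following fact (Rudelson and Vershynin, 2015, Theorem 1.2). If $\xi_i$ are independent real variables with densities bounded by $B$, then $\sum a_i\xi_i$ has density at most $\sqrt2B/\|a\|_2$.

Let $\psi_1,\dots,\psi_D$ be functions bounded by one, with disjoint supports. Put $q_b=\int\psi_b\,d\hat P$ and $q_b^*=\int\psi_bf_*$. Then $\|q\|_1\le1$.

**Lemma 8.** *An accurate estimator satisfies $\|q-q^*\|_2\le\ell/\sqrt k$ with probability at least $2/3-o(1)$. If it is honest, the same probability bound holds for the event $\|w\|_2\le\ell/\sqrt k$.*

*Proof.* Apply (1) to $u=\sum\sigma_b\psi_b$, where the $\sigma_b$ are independent and uniform on $[-1,1]$. On the event $\|q-q^*\|_2>\ell/\sqrt k$, the conditional probability that $|\langle\sigma,q-q^*\rangle|\le k^{-1/2}$ is $O(1/\ell)$. This event therefore has probability at most $1/3+o(1)$.

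For the second claim use $u(y)=y_1$. Given the covariates and the weights, the variables $u(Y_i)$, $i\in I$, are independent with densities at most $L$, so the same argument applies. ∎

### B.4 The lower bound for unknown covariates

We show that no estimator is accurate if $p\ge\ell^3$ and
$$n\le\ell^{-C}k^{1+\mu}\min\{p^sk^{(\nu-1)_+},\,k^{\nu/2}\}.\tag{16}$$

**Construction.** For a small constant $c$, put
$$a=\ell^2/\sqrt k,\quad H=(a/c)^{1/\beta},\quad D=\lfloor(c/a)^{1/\alpha}\rfloor^d,\quad N=nH^s,\quad G=\max(k,D).$$
Up to powers of $\ell$, we have $H^s=k^{-\mu}$ and $D=k^\nu$. For large $C$, (16) therefore implies
$$Na^2\le\sqrt D/\ell,\qquad\ell^4N\le p^sG.\tag{17}$$
The first inequality gives $N\le k\sqrt D$, and hence $N/G\le\sqrt k$.

Let $\zeta$ be smooth and supported in $[-1,1]$, with $|\zeta|\le1$, $\zeta(0)=1$ and $\int\zeta=0$. For $|S|=s$ put
$$\varphi_S(x)=\prod_{j\in S}\zeta\big((x_j-x_{0j})/H\big).$$
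These functions are orthogonal in $L^2([0,1]^p)$.

Let $\psi$ be smooth and supported inside the unit cube, with $|\psi|\le1$, $\int\psi=0$ and $c_\psi=\int\psi^2>0$. Let $\psi_b$ be its copy on cell $b$, with the same height. For $\tau\in\{\pm1\}^D$ define
$$u_\tau=\sum_b\tau_b\psi_b,\qquad f_{S,\tau}(y\mid x)=1+a\,\varphi_S(x)\,u_\tau(y).$$
For small $c$ these densities belong to the model, and $\int u_\tau f_*=c_\psi a$.

Let $P_S$ be the law of the data under $f_{S,\tau}$ with $\tau$ uniformly distributed. Let $P_0$ be the law under $f\equiv1$. Define $Z_S\in\mathbb R^D$ and a set $\mathcal Q$ by
$$Z_{S,b}=\sum_{i=1}^n\varphi_S(X_i)\psi_b(Y_i),\qquad\mathcal Q=\{q:\|q\|_1\le1,\ \|q\|_2\le2\ell/\sqrt k\}.$$
By Cauchy–Schwarz, every $q\in\mathcal Q$ satisfies
$$\|q\|_1\le\min\{1,\,2\ell\sqrt{D/k}\}\le2\ell\sqrt{D/G}.\tag{18}$$

**Step 1: the signal is undetectable.** With independent copies $\tau,\tau'$ and a constant $c'$,
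$$1+\chi^2(P_S,P_0)=\mathbb E\Big(1+\frac{c'H^sa^2\langle\tau,\tau'\rangle}D\Big)^n\le\exp\Big(\frac{c'^2N^2a^4}{2D}\Big).$$
By (17), $\mathrm{TV}(P_S,P_0)=o(1)$.

**Step 2: an accurate estimator follows every $Z_S$ under $P_0$.** Fix $S$ and work first under $P_S$. Here $\|q^*\|_2\le a/\sqrt D=o(k^{-1/2})$. Lemma 8 and accuracy for the target $u_\tau$ show that, with probability at least $1/3-o(1)$,
$$q\in\mathcal Q\quad\text{and}\quad\langle\tau,q\rangle\ge c_\psi a-k^{-1/2}.\tag{19}$$

The likelihood factorizes over cells. With $z_{ib}=\varphi_S(X_i)\psi_b(Y_i)$, the signs are independent given the data, with means
$$t_b=\tanh\Big(\sum_i\operatorname{artanh}(az_{ib})\Big).$$
Given the data, $q$ is independent of $\tau$. Thus $\langle\tau-t,q\rangle$ has conditional mean zero and conditional variance at most $\|q\|_2^2$, which is $o(a^2)$ on $\mathcal Q$.

Next we linearize $t_b$. By Bernstein's inequality, with $P_0$-probability $1-o(1)$, for all $b$,
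$$|Z_{S,b}|\le C\ell\big(1+\sqrt{N/D}\big),\qquad\sum_i|z_{ib}|\le C(\ell+N/D).$$
By Step 1 the same holds under $P_S$. Using $a^2N/D\le D^{-1/2}$ and $aD^{-1/2}\le a^3+D^{-3/4}$, we get
$$|t_b-aZ_{S,b}|\le a^3\sum_i|z_{ib}|+|aZ_{S,b}|^3\le C\ell^3(a^3+D^{-3/4}).$$
By (18), for $q\in\mathcal Q$,
$$|\langle t-aZ_S,q\rangle|\le C\ell^3a^3+C\ell^4D^{-1/4}k^{-1/2}=o(a).$$

Combining these bounds with (19), the event $\{q\in\mathcal Q,\ \langle Z_S,q\rangle\ge c_\psi/2\}$ has $P_S$-probability at least $1/3-o(1)$. This event does not involve $\tau$. Step 1 therefore gives
$$P_0\big(q\in\mathcal Q,\ \langle Z_S,q\rangle\ge c_\psi/2\big)\ge1/3-o(1)\quad\text{for every }S.\tag{20}$$

**Step 3: no vector in $\mathcal Q$ follows many $Z_S$.** Put
$$p'=\big\lceil\max\{\ell^3,(\ell^4N/G)^{1/s}\}\big\rceil.$$
By (17), $p'\le p$. Let $\mathcal S$ be the family of $s$-subsets of $\{1,\dots,p'\}$, and let $M=|\mathcal S|\asymp p'^s$. Then
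$$\ell^{3s}+\ell^4N/G\ \lesssim\ M\ \lesssim\ \ell^{3s}+\ell^4\sqrt k.\tag{21}$$

With probability $1-o(1)$, each $X_i$ is within $H$ of $x_0$ in at most $C(p'H+\ell)$ of its first $p'$ coordinates. On this event,
$$\sum_{S\in\mathcal S}|\varphi_S(X_i)|\le\Phi:=C(MH^s+\ell^s)\quad\text{for all }i.\tag{22}$$

For $\sigma\in\{\pm1\}^{\mathcal S}$ put $W=\sum_S\sigma_SZ_S$. Let $v\in\{-1,0,1\}^D$ have $r\ge1$ nonzero entries. Then
$$\langle W,v\rangle=\sum_i\Big(\sum_S\sigma_S\varphi_S(X_i)\Big)\Big(\sum_bv_b\psi_b(Y_i)\Big).$$
Replace a summand by zero if its $X_i$ violates (22). Under $P_0$ the summands remain centered, because $Y_i$ is independent of $X_i$ and $\int\psi=0$. They are bounded by $\Phi$. By orthogonality of the $\varphi_S$, their variances sum to at most $CNMr/D$.

For each $r$ there are at most $2^M(2D)^r$ pairs $(\sigma,v)$. Bernstein's inequality and a union bound show that, with $P_0$-probability $1-o(1)$, for all $\sigma$, $r$ and $v$,
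$$\langle W,v\rangle\le C\sqrt{\frac{NMr}D(M+r\ell)}+C\Phi(M+r\ell).$$
Choose $v$ to match the signs of the $r$ entries of $W$ that are largest in absolute value, and divide by $r$. The $r$-th largest of the $|W_b|$ is then at most $B_1+B_2/\sqrt r$, where
$$B_1=C\big(\sqrt{NM\ell/D}+\Phi\ell\big),\qquad B_2=CM\big(\sqrt{N/D}+\Phi\big).$$
Consequently $\langle W,q\rangle\le B_1\|q\|_1+CB_2\sqrt\ell\,\|q\|_2$ for every $q$. Maximizing over $\sigma$ and using (18),
$$\sup_{q\in\mathcal Q}\frac1M\sum_{S\in\mathcal S}|\langle Z_S,q\rangle|\le C\Big(\ell^{3/2}\sqrt{\frac N{MG}}+\frac{\ell\Phi}M+\ell^{3/2}\sqrt{\frac N{kD}}+\frac{\ell^{3/2}\Phi}{\sqrt k}\Big).$$

All four terms tend to zero. The first is $O(\ell^{-1/2})$ by (21). The second is $O(\ell H^s+\ell^{1-2s})$. The third is at most $\ell^{3/2}D^{-1/4}$. The fourth tends to zero by the upper bound in (21), because $H^s$ is polynomially small.

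**Conclusion.** Under $P_0$, the fraction of $S\in\mathcal S$ for which the event in (20) occurs tends to zero in probability, and hence in expectation. This contradicts (20). ∎

### B.5 The remaining term of Theorem 1

It remains to prove the lower bound $k^{1+\mu+\eta}\ell^{-C}$ when $\eta>0$, that is, when $\beta>2$ and $\nu>1$. Fix $S=\{1,\dots,s\}$. Use (10) with $\bar k=k/\ell^4$, put $D=D_1$ and $a=cH^\beta$, and let $n\le n_0/\ell$. By (11), $a\theta\asymp\ell^2/\sqrt k$ and $D/k\to\infty$.

Let $\xi$ be smooth and supported in the unit ball of $\mathbb R^s$, with $0\le\xi\le1$ and $\xi(0)=1$. With $z=(x_S-x_{0,S})/H$, put $\varphi(x)=\xi(z)(|z|^2-\theta)$. Then $-\theta\le\varphi\le1$ and $\varphi(x_0)=-\theta$. Moreover, $\varphi(x)\ge0$ unless $|x_S-x_{0,S}|<h$.

This time take a smooth bump with $0\le\psi\le1$, and put $c_1=\int\psi$ and $c_2=\int\psi^2>0$. Let
$$f_\tau(y\mid x)=1+a\varphi(x)\sum_b\tau_b\big(\psi_b(y)-c_1/D\big),$$
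where the $\tau_b$ are independent with density $\frac34(1-t^2)$ on $[-1,1]$. These laws belong to the model and satisfy $f_\tau\ge1/2$.

Write $\bar\tau=D^{-1}\sum\tau_b=O_P(D^{-1/2})$. Then $\|q^*\|_2\le2/\sqrt D$ and
$$\langle\tau,q^*\rangle=c_1\bar\tau-a\theta\Big(\frac{c_2}D\sum_b\tau_b^2-c_1^2\bar\tau^2\Big)=-a\theta\big(c_2/5+o_P(1)\big).$$
By Lemma 8, an accurate estimator satisfies, with probability at least $1/3-o(1)$,
$$q\in\mathcal Q\quad\text{and}\quad\langle\tau,q\rangle\le-c_2a\theta/6.\tag{23}$$

Let $F(\tau)$ be the log-likelihood. Integration by parts against the prior gives
$$t_b:=\mathbb E[\tau_b\mid\text{data}]=\tfrac14\,\mathbb E\big[(1-\tau_b^2)\,\partial_bF(\tau)\mid\text{data}\big],\qquad \partial_bF=a\sum_i\frac{\varphi(X_i)\big(\psi_b(Y_i)-c_1/D\big)}{f_\tau(Y_i\mid X_i)}.$$
Let $n_b$ count the observations with $|X_S-x_{0,S}|<h$ and response in cell $b$. Let $n_H$ count those with $|X_S-x_{0,S}|\le H$. The sign properties of $\varphi$ imply
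$$t_b\ge-a\theta n_b-an_H/D.$$

We have $\mathbb E\sum_bn_b^2\le C\bar k$ and $\mathbb En_H\le C\theta D/\ell$. Since $q$ has nonnegative entries, on the event $q\in\mathcal Q$,
$$\langle t,q\rangle\ge-a\theta\Big(\sum_bn_b^2\Big)^{1/2}\frac{2\ell}{\sqrt k}-\frac{an_H}D=-O_P(a\theta/\ell).$$

The function $F$ is concave because $f_\tau$ is affine in $\tau$. The negative log-density of the posterior therefore has Hessian at least $2I$. The inequality of Brascamp and Lieb (1976) bounds the posterior variance of $\langle\tau,q\rangle$ by $\|q\|_2^2/2$, which is $o(a^2\theta^2)$ on $\mathcal Q$. Hence (23) has probability $o(1)$, a contradiction.

Together with Sections B.2 and B.4, this proves Theorem 1. ∎

### B.6 Lower bound of Theorem 3

Let the estimator be honest and accurate.

Suppose first that $n\le\ell^{-C}k^{1+\mu+\nu/2}$. Use the construction of Section B.4. The first inequality in (17) holds, so Step 1 applies. Given $\tau$, the covariates and the weights, $\int u_\tau\,d\hat P$ has mean $c_\psi a\sum_iw_i\varphi_S(X_i)$ and variance at most $\|w\|_2^2$. Lemma 8 and accuracy for $u_\tau$ give
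$$\sum_iw_i\varphi_S(X_i)\ge1/2$$
with probability at least $1/3-o(1)$ under $P_S$, and hence under $P_0$.

Take $p'=\lceil\ell^3\rceil$. By (22), the average over $S\in\mathcal S$ of $|\sum_iw_i\varphi_S(X_i)|$ is at most $\Phi/M=o(1)$ with probability $1-o(1)$. This is a contradiction.

Suppose next that $n\le\ell^{-s-3}k^{1+s/4}$. Take $|S|=s$ and
$$f(y\mid x)=1+c\,|x_S-x_{0,S}|^2\psi(y),$$
with the centered $\psi$ of Section B.4. Then $\int\psi f_*=0$.

Put $h=\ell k^{-1/4}$. Only $O_P(k/\ell^3)$ observations satisfy $|X_S-x_{0,S}|\le h$. On the event $\|w\|_2\le\ell/\sqrt k$, their total weight is $o_P(1)$ by Cauchy–Schwarz. The conditional mean of $\int\psi\,d\hat P$ is then at least $c'h^2=c'\ell^2/\sqrt k$, while its conditional standard deviation is at most $\ell/\sqrt k$. By Lemma 8, the estimator misses the target $\psi$ with probability at least $2/3-o(1)$, which contradicts accuracy. ∎
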